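\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Reg}{Reg}

\title{Choosing Training Directions in Function Space\\ at the Optimal Cost in Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified natural gradient descent of Yu, Lu and Chen switches off selected eigendirections of the neural tangent kernel. Their selection criterion uses population quantities and neglects correlations between directions. We determine how well the directions can be weighted using $m$ validation examples. For every training set and every $m$, an explicit convex program gives the minimax regret relative to the best weighting. The upper bound holds for all square-integrable features. The lower bound holds separately for each input distribution, and matches up to an absolute constant times a kurtosis factor, with no logarithmic loss. The same formula, with exponent one or two, covers rules whose weights stay in $[0,1]$ and arbitrary rules. It shows that switching directions off, damping them, and overshooting or reversing them can give three polynomially different rates. We also attain the best of these rates without knowing the input distribution, up to an explicit term that vanishes as unlabeled inputs are added.
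\end{abstract}

\section{Introduction}
A wide neural network behaves during training like a linear model governed by the neural tangent kernel (NTK) \cite{jacot}. With $N$ training examples it moves along $N$ eigendirections in function space. When the training set differs from the true data, some of these movements help and others do harm.

Yu, Lu and Chen \cite{yu} proposed Modified natural gradient descent (Modified NGD), which trains only a subset of the directions. Their Theorem 2 writes the resulting risk as a training error plus a discrepancy term, and their Corollary 2 turns this identity into a criterion for cutting directions. The corollary replaces a discrepancy matrix $\mathbf Q$ by its diagonal, with no error estimate, and assumes a large training set drawn from the true distribution. The criterion also involves population expectations. Their experiments estimate these on a validation set, but the cost of doing so is not analyzed.

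We replace this approximate statement by a two-sided finite-sample theorem. It allows any training set, retains all of $\mathbf Q$, and permits $N$ to be much larger than the validation size $m$. Theorem \ref{main} gives a rule with
\[
\E\,\Risk(\hat f)\le \text{(smallest risk among all $2^N$ choices of directions)}+\Psi_2 ,
\]
up to optimization accuracy, where $\Psi_2$ is the value of a convex program. The rule also competes with all fractional weights. Against that benchmark, no procedure improves on $\Psi_2$ by more than a constant factor, for any input distribution whose features have bounded kurtosis. A companion quantity $\Psi_1$ is the optimal cost when the output must lie in the benchmark class. Theorem \ref{main} takes the input distribution as known, and Theorem \ref{semi} removes this requirement.

\section{Related Work}
Spectral filters have recently been compared in well-specified linear models. Kim et al.\ \cite{kim} show that principal component regression dominates all monotone filters. Lecoiu et al.\ \cite{lecoiu} identify the asymptotically optimal filter for spiked covariances. Lu et al.\ \cite{lu} use leave-one-out estimates to approach the best analytic filter in proportional dimension. These results need no validation set, but the training and test laws coincide. Under covariate shift, \cite{ma,wang} study kernel ridge regression and its tuning. We allow arbitrary shift and misspecification, with a free weight for every direction.

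Once the training set is fixed, our problem is one of aggregation over a linear image of a cube, that is, a zonotope. Linear aggregation has worst-case cost of order $N/m$ \cite{tsybakov}. The Forster--Warmuth predictor attains this without conditions on the features \cite{fw,mvz}, and offset Rademacher complexities give finer upper bounds \cite{lrs}. Regret under misspecification can exceed well-specified risk \cite{rst}, and predictors outside a convex class can beat constrained least squares \cite{vz}. These works do not determine the minimax regret for a given feature covariance. In well-specified Gaussian models, linear estimators are minimax up to a constant on boxes with orthogonal sides \cite{dlm}. The closest result to ours is due to Juditsky and Nemirovski \cite{jn}. Their convex program gives the minimax risk up to a logarithmic factor, on a family of sets that includes zonotopes. We treat regret under misspecification and random design, where the rates are different, and we lose no logarithm.

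Several of our tools are borrowed. Enclosing a cube in an optimized ellipsoid, and pairing a linear estimator with a Gaussian prior, follow \cite{pinsker,jn}. The fixed point in Lemma \ref{weights} is a regularized and truncated variant of $\ell_1$ Lewis weights \cite{lewis,cp}. Lemma \ref{local} rests on Gordon's escape theorem \cite{gordon}, which Reis \cite{reis} also uses in a different problem on zonotopes. Theorem \ref{semi} uses the leverage correction and leave-one-out argument of \cite{fw}, together with Nesterov's $\pi/2$ theorem \cite{nesterov}.

\section{Preliminaries}
\subsection{Problem Setup}
The training set $(\mathcal X,\mathcal Y)$ has $N$ examples and is fixed throughout. The true data follow $p_{data}(x,y)$, and $\Risk(f)=\E(f(x)-y)^2$. The validation set consists of $m\ge1$ independent draws from $p_{data}$.

We write $\mathbb B$ for the Euclidean unit ball and $X_+$ for the positive part of a symmetric matrix. The letter $D$ always denotes an $N\times N$ diagonal matrix with positive entries $d_i$. The Gaussian width of a set $L$ is $\ell(L)=\E\sup_{k\in L}\ip{\gamma}{k}$, where $\gamma$ is a standard Gaussian vector.

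\subsection{Natural Gradient Descent}
As in \cite{yu}, we use the linearized network $f_\theta(x)=f_{\theta_0}(x)+\mathbf J(x)(\theta-\theta_0)$. The training Jacobian has singular value decomposition $\mathbf J=\sum_{i=1}^N\lambda_iu_iv_i^\top$, and the Fisher matrix is $\mathbf F=\mathbf J^\top\mathbf J/(N\sigma_0^2)$. Ordinary NGD is the flow $\dot\theta=-\eta\mathbf F^\dagger\mathbf J^\top(f_\theta(\mathcal X)-\mathcal Y)$. Put $\alpha=f_{\theta_0}(\mathcal X)-\mathcal Y$.

\subsection{Modified Natural Gradient Descent}
A \emph{filter} is a vector $s\in\R^N$. Modified NGD with filter $s$ is the same flow with $\mathcal Y$ replaced by
\[
\mathcal Y_s=f_{\theta_0}(\mathcal X)-\sum_i s_i(u_i^\top\alpha)u_i .
\]
A filter in $\{0,1\}^N$ is a \emph{mask}. For a mask, the trajectory is that of \cite{yu} with the directions $\{i:s_i=0\}$ cut.

Our benchmark is a cube $\mathcal S=s^\circ+\rho[-1,1]^N$ containing all masks. The main example is $[0,1]^N$. One may also take $[-1,1]^N$, centered at the untrained network, or $[0,2]^N$, centered at ordinary NGD.

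\section{Main Results}
\subsection{Analytical solution and exact risk}
\begin{assum}\label{A1}
All $\lambda_i$ are positive. The functions $g_i(x)=c_i\mathbf J(x)v_i$, where $c_i=-u_i^\top\alpha/\lambda_i$, are square integrable under $p_{data}$ and are not all almost surely zero.
\end{assum}
This assumption is in force throughout. Define
\[
f_s=f_{\theta_0}+\sum_is_ig_i,\qquad \phi=\rho\,(g_i(x))_{i\le N},\qquad G=\E\phi\phi^\top,\qquad \xi=y-f_{s^\circ}(x).
\]
In the notation of \cite{yu}, $G_{ij}=\rho^2c_ic_j(\mathbf Q_{ij}+1_{\{i=j\}}\lambda_i^2/N)$. This matrix does not involve the labels of the true data.

\begin{assum}\label{A2}
For a known $Y>0$, we have $\E\xi^2\le Y^2$ and $\E[\xi^2\phi\phi^\top]\preceq Y^2G$.
\end{assum}
This holds whenever $\E[\xi^2\mid x]\le Y^2$. It imposes no model on the regression function. We set $\sigma=Y/\sqrt m$.

Let $n=\operatorname{rank}G$, and write $G=A^\top A$, where $A\in\R^{n\times N}$ has columns $A_i$. The vector $z=(AA^\top)^{-1}A\phi$ satisfies $\E zz^\top=I$ and $\phi=A^\top z$ almost surely. Put
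\[
\beta=\E[\xi z],\qquad K=A[-1,1]^N,\qquad \Omega(b)=\max_{k\in K}\{2\ip bk-\|k\|^2\}.
\]
The next proposition restates Theorems 1 and 2 of \cite{yu} for real filters.

\begin{prop}\label{exact}
Modified NGD with filter $s=s^\circ+\rho\nu$ converges to $f_s$, and
\begin{equation}\label{risk}
\Risk(f_s)=\E\xi^2-\|\beta\|^2+\|\beta-A\nu\|^2,\qquad \min_{s\in\mathcal S}\Risk(f_s)=\E\xi^2-\Omega(\beta).
\end{equation}
\end{prop}
\begin{proof}
The displacement $\theta-\theta_0$ stays in the span of the $v_i$. Its coordinates obey $\dot b_i=-\eta N\sigma_0^2(b_i-s_ic_i)$, so they tend to $s_ic_i$. For \eqref{risk}, expand the square of $y-f_s(x)=\xi-\ip{A\nu}{z}$.
\end{proof}

\begin{remark}
The criterion of \cite[Corollary 2]{yu} cuts direction $i$ exactly when training that direction alone would raise the risk. Correlations can make this harmful. Let $\zeta(x)$ take values $\pm1$, and let $g_1=3\zeta$, $g_2=-2\zeta$ and $y=f_{\theta_0}(x)+\zeta(x)$. The masks $00,10,01,11$ have risks $1,4,9,0$. The criterion cuts both directions, although ordinary NGD predicts perfectly.
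\end{remark}

\subsection{Generalization error bound}
\begin{defn}
The regret of a rule $\hat f$ is $\Reg(\hat f)=\E\Risk(\hat f)-\min_{s\in\mathcal S}\Risk(f_s)$. Fix the network, the training set and the law of $x$, all known to the rule. Let
\[
\MM_1=\inf_{\hat s\in\mathcal S}\ \sup\ \Reg(f_{\hat s}),\qquad \MM_2=\inf_{\hat f}\ \sup\ \Reg(\hat f).
\]
The suprema run over laws of $y$ given $x$ that satisfy Assumption \ref{A2}. The infima run over possibly randomized functions of the validation set. In $\MM_2$ the output may be any predictor.
\end{defn}

Let $S_D=AD^{-1}A^\top$ and $H_D=S_D(I+S_D)^{-1}=A(G+D)^{-1}A^\top$. For $p\in\{1,2\}$ define
\begin{equation}\label{Psi}
\psi_p(D,\tau)=\tr D+Y^2\tau+\frac{Y^2}{m}\tr\big[(H_D-\tau I)_+^p\big],\qquad \Psi_p=\inf_{D,\ \tau\ge0}\psi_p(D,\tau).
\end{equation}
This is a convex program, since $H_D$ is matrix convex in $D$ and $X\mapsto\tr X_+^p$ is convex and monotone. Taking $\tau=1$ shows that $\Psi_p\le Y^2$. Also $\Psi_p>0$, because $\tr D\to0$ forces $H_D\to I$. Finally, let
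\[
\kappa=\sup_{\|v\|=1}\E\ip vz^4,\qquad \bar\kappa=\max\{1,\ \kappa\min(1,n/m)\}.
\]

\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, for every training set and input distribution satisfying Assumption \ref{A1}, and all $m$ and $Y$,
\[
\frac{c}{\bar\kappa}\Psi_1\le\MM_1\le4\Psi_1,\qquad \frac{c}{\bar\kappa}\Psi_2\le\MM_2\le\Psi_2 .
\]
Both upper bounds come from Modified NGD with a filter $\hat s=s^\circ+\rho\hat\nu$. Fix $D$ and $\tau$, and let $\hat\beta=m^{-1}\sum_{l\le m}\xi_lz_l$ be computed on the validation set. Under Assumption \ref{A2} the following hold.
\begin{enumerate}
\item Let $\Pi$ project onto the eigenvectors of $H_D$ with eigenvalue above $2\tau$. If $\hat\nu$ minimizes $\|\Pi\hat\beta-A\nu\|$ over $[-1,1]^N$, then $\Reg(f_{\hat s})\le4\psi_1(D,\tau)$.
\item If $\hat\nu\in\R^N$ solves $A\hat\nu=(H_D-\tau I)_+\hat\beta$, then $\Reg(f_{\hat s})\le\psi_2(D,\tau)$.
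\end{enumerate}
\end{thm}

\begin{proof}[Proof of the upper bounds]
The matrix $D^{-1/2}A^\top S_D^{-1}AD^{-1/2}$ is an orthogonal projection. Hence, for $k=A\nu$ with $\nu\in[-1,1]^N$,
\begin{equation}\label{ellipsoid}
k^\top S_D^{-1}k\le\nu^\top D\nu\le\tr D .
\end{equation}
Since $H_D^{-1}=I+S_D^{-1}$, we have for all $b,k\in\R^n$
\begin{equation}\label{offset}
2\ip bk-\|k\|^2\le b^\top H_Db+k^\top S_D^{-1}k,\qquad\text{and so}\qquad \Omega(b)\le b^\top H_Db+\tr D .
\end{equation}
The estimate $\hat\beta$ is unbiased. Assumption \ref{A2} gives $\operatorname{Cov}\hat\beta\preceq\sigma^2I$ and $\|\beta\|\le Y$.

For the first rule, let $\hat k$ and $k^*$ be the projections of $\Pi\hat\beta$ and $\beta$ onto $K$, and put $e=\Pi\hat\beta-\beta$. Convexity of $K$ gives $\|\beta+e-k^*\|^2\ge\|\beta+e-\hat k\|^2+\|\hat k-k^*\|^2$. As $\hat k-k^*\in2K$, \eqref{ellipsoid} and \eqref{offset} yield
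\[
\|\beta-\hat k\|^2-\|\beta-k^*\|^2\le2\ip e{\hat k-k^*}-\|\hat k-k^*\|^2\le e^\top H_De+4\tr D .
\]
Moreover, $\E e^\top H_De\le\sigma^2\tr(\Pi H_D)+2\tau Y^2\le2\sigma^2\tr(H_D-\tau I)_++2\tau Y^2$. The claim follows from \eqref{risk}.

For the second rule, put $W=(H_D-\tau I)_+$. Then $(I-W)^2\preceq I-W\preceq I-H_D+\tau I$. By \eqref{risk} and \eqref{offset},
\[
\Reg(f_{\hat s})\le\|(I-W)\beta\|^2+\sigma^2\tr W^2-\|\beta\|^2+\Omega(\beta)\le\tau Y^2+\sigma^2\tr W^2+\tr D .\qedhere
\]
\end{proof}

The lower bounds are the main part of the theorem, and are proved in full in the Supplementary Material. The difficulty is that the ellipsoid in \eqref{ellipsoid} can be much larger than $K$. We construct an ellipsoid and a prior for which $K$ retains enough Gaussian width, even inside a ball of the critical radius.

\begin{remark}
Gaussian features have $\kappa=3$ for every $G$. Hence no bound depending only on $(G,Y,m)$ improves on \eqref{Psi} by more than a constant factor. Any input law with $\kappa<\infty$ has $\bar\kappa=1$ once $m\ge\kappa n$.

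The factor $1/\bar\kappa$ is necessary. Take $N=1$ and $G=\sigma^2$, so that $\Psi_p$ is of order $\sigma^2$. Let $\phi$ be a multiple of the indicator of an event of probability $q\le1/m$. Then $\bar\kappa=1/(mq)$, and the constant rule $s^\circ$ has regret at most $\beta^2\le qY^2=\sigma^2/\bar\kappa$.
\end{remark}

The diagonal approximation of \cite{yu} is exact when $G$ is diagonal, and in this case we can also find the optimal rate for masks. Define $\MM_0$ as we did $\MM_1$, with both the output and the benchmark restricted to $\{0,1\}^N$.

\begin{coro}\label{orth}
Let $\mathcal S=[0,1]^N$, $N\le m$ and $G=\diag(a_i^2)$ with $a_i>0$. Up to factors depending only on $\bar\kappa$,
\[
\MM_0\asymp\sum_i\sigma a_i,\qquad \MM_1\asymp\sum_i\min\{\sigma^2,\sigma a_i\},\qquad \MM_2\asymp\sum_i\min\{\sigma^2,\sigma^{2/3}a_i^{4/3}\}.
\]
\end{coro}
\begin{proof}
Take $A=\diag(a_i)$. For $h\in[0,1]$ we have $h^p\le(h-\tau)_+^p+2\tau$. Since $N\le m$, this gives $\psi_p(D,0)\le2\psi_p(D,\tau)$. At $\tau=0$ the program separates, and
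\[
\inf_{d>0}\Big\{d+\sigma^2\Big(\frac{a^2}{a^2+d}\Big)^p\Big\}\asymp\min\{\sigma^2,(\sigma^2a^{2p})^{1/(p+1)}\}.
\]
Theorem \ref{main} now gives the last two rates.

Masks correspond to $\nu\in\{\pm1\}^N$, and their excess risk over the best mask is $2\sum_ia_i(|\beta_i|-\nu_i\beta_i)$. The rule $\hat\nu_i=\operatorname{sign}\hat\beta_i$, with ties broken arbitrarily, has regret at most $4\sum_ia_i\E|\hat\beta_i-\beta_i|\le4\sigma\sum_ia_i$. For the converse, apply Lemma \ref{posterior} of the Supplementary Material with independent $\beta_i=\pm\delta\sigma$, where $\delta=1/(4\sqrt{\bar\kappa})$. The posterior means satisfy $\E|\bar\beta_i|\le2\delta^2\sigma\le\delta\sigma/2$. Thus every rule that outputs a mask has average regret at least $\delta\sigma\sum_ia_i$.
\end{proof}

\begin{remark}
The sign rule is the criterion of \cite{yu} with $\beta$ estimated on the validation set. In the setting of Corollary \ref{orth} it is therefore rate optimal among masks. Real filters can have polynomially smaller regret, even against a stronger benchmark.
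\end{remark}

\subsection{Generalization error bound for an unknown input distribution}
Now suppose that $G$ is unknown. We observe $M\ge m$ independent inputs from $p_{data}$, of which the first $m$ are labeled. Put $T=M+1$ and call the test input $x_T$. Let $\Phi\in\R^{T\times N}$ have rows $\phi(x_j)^\top/\sqrt T$. Write $h(X)=X(I+X)^{-1}$, and let $\off X$ be $X$ with its diagonal set to zero.

Present the rows to a solver in uniformly random order, and solve the following convex program in $(D,Z)$ to additive accuracy $\varepsilon>0$:
\begin{equation}\label{program}
\text{minimize}\quad\hat\psi=\tr D+\frac{2Y^2}{T}\tr Z+\sigma^2\|\off Z\|_F^2\quad\text{subject to}\quad h(\Phi D^{-1}\Phi^\top)\preceq Z\preceq I .
\end{equation}
In the original indexing, predict
\[
\hat f(x_T)=f_{s^\circ}(x_T)+(1-Z_{TT})\frac Mm\sum_{k\le m}Z_{Tk}\xi_k .
\]

\begin{thm}\label{semi}
For every distribution with $\E[\xi^2\mid x]\le Y^2$, this rule satisfies
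\[
\Reg(\hat f)\le32\Psi_2+57\Delta_M+\varepsilon,\qquad\text{where}\quad\Delta_M=\inf_D\Big\{\tr D+\frac{Y^2}{M}\tr H_D\Big\}\le\frac{Y^2n}{M}.
\]
\end{thm}

No fourth moments are needed. The bound is of order $\Psi_2$ once $M\ge Y^2n/\Psi_2$. With validation data alone ($M=m$) it is at most $89\Delta_m+\varepsilon$, and $\Delta_m=\Psi_1$ when $n\le m$. Some term beyond $\Psi_2$ is unavoidable.

\begin{prop}\label{needed}
Let $Y=1$, and fix $m\le M$ and $\varepsilon>0$. For large $N$ there is a finite family of laws of $(\phi,\xi)$, each with $|\xi|=1$ and $\Psi_2\le\Psi_1\le1/m+\varepsilon$, with the following property. If the input is $\phi$ itself, every rule that sees $M$ inputs and $m$ labels, and is not told which law holds, has regret at least $1-\varepsilon$ under some law in the family.
\end{prop}

Both proofs are in the Supplementary Material.

\section{Numerical Examples}
The rates below are computed from Corollary \ref{orth}. Take $Y=1$, $N=m$ and $\phi_i=a_i\zeta_i$, where the $\zeta_i$ are uniform random signs. Such features occur for the model $\mathbf J(x)=x^\top$ whenever all $c_i$ are nonzero. Every row has $\kappa\le3$. In the last two rows we first merge identical features, which changes neither the benchmark predictors nor Assumption \ref{A2}. We do not evaluate $\MM_0$ for those rows.

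\begin{center}
\begin{tabular}{llccc}
\toprule
Signs $\zeta_i$ & Sizes $a_i$ & $\MM_0$ & $\MM_1$ & $\MM_2$\\
\midrule
independent & $i^{-2}$ & $m^{-1/2}$ & $m^{-3/4}$ & $m^{-3/4}$\\
independent & $a_1=1$, the rest $m^{-9/8}$ & $m^{-1/2}$ & $m^{-5/8}$ & $m^{-5/6}$\\
independent & $1/m$ & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-2/3}$\\
$\sqrt m$ independent signs, each used $\sqrt m$ times & $1/m$ & -- & $m^{-1/2}$ & $m^{-1/2}$\\
all equal & $1/m$ & -- & $m^{-1}$ & $m^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

The aggregation bound $N/m$ equals one in every row. The second row separates all three kinds of rule. The last three rows share the same diagonal of $G$ and have three different rates $\MM_2$, so the off-diagonal entries cannot be dropped from the answer.

\section{Insights on existing generalization enhancing algorithms}
\textbf{Early stopping and weight decay.} In the linearized network, gradient flow stopped at time $t$ has filter $s_i=1-e^{-\eta\lambda_i^2t}$. Weight decay towards $\theta_0$ with strength $\mu$ has $s_i=\lambda_i^2/(\lambda_i^2+\mu)$. Both lie in $[0,1]^N$, so our upper bounds also hold against their best possible tunings.

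\medskip\noindent
\textbf{Self distillation.} Repeated kernel self distillation multiplies filters of the weight decay form \cite{mobahi}. With the NTK as kernel it therefore stays in $[0,1]^N$. However its parameters are tuned on the validation set, its worst-case regret relative to $\mathcal S$ is at least $c\Psi_1/\bar\kappa$. When this exceeds $\Psi_2$, an optimal filter must sometimes overshoot or reverse a direction.

\section{Conclusion}
We determined the cost of learning the weights of Modified NGD from validation data, for arbitrary training sets and arbitrary correlations between directions. The results concern the linearized network and hold in expectation, and the constants are not optimized. The rule of Theorem \ref{semi} solves a program for each test input and does not return a single filter. We leave open the sharp dependence on $M$, and the optimal rate for masks when $G$ is not diagonal.

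\begin{thebibliography}{99}\small
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{yu} Y. Yu, W. Lu and B. Chen. Modify training directions in function space to reduce generalization error. arXiv:2307.13290, 2023.
\bibitem{kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem{lecoiu} R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
\bibitem{lu} T. Lu, G. J. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
\bibitem{ma} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986, 2022.
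\bibitem{wang} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
\bibitem{tsybakov} A. B. Tsybakov. Optimal rates of aggregation. COLT, 2003.
\bibitem{fw} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. J. Comput. System Sci. 64, 2002.
\bibitem{mvz} J. Mourtada, T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
\bibitem{lrs} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. Bernoulli 23, 2017.
\bibitem{vz} T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. Bernoulli 29, 2023.
\bibitem{dlm} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1990.
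\bibitem{jn} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 46, 2018.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square integrable signals in Gaussian white noise. Probl. Inf. Transm. 16, 1980.
\bibitem{lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math. 63, 1978.
\bibitem{cp} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. Lecture Notes in Math. 1317, 1988.
\bibitem{reis} V. Reis. Optimal vector balancing for zonotopes. arXiv:2605.23866, 2026.
\bibitem{nesterov} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9, 1998.
\bibitem{mobahi} H. Mobahi, M. Farajtabar and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.
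\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
\end{thebibliography}

\section*{Supplementary Material}
We use the Gaussian Poincar\'e, Efron--Stein, symmetrization and contraction inequalities \cite{blm}, and the following three facts.
\begin{itemize}
\item[(F1)] If $C,C'$ are symmetric and $C^2\preceq C'^2$, then $\ell(CL)\le\ell(C'L)$. To see this, write $C'\gamma$ in law as $C\gamma$ plus an independent centered Gaussian vector, and apply Jensen's inequality.
\item[(F2)] (Gordon \cite{gordon}.) Let $\mathcal T$ be a nonempty compact subset of the sphere of radius $r$ in $\R^n$. Let $\Gamma$ be a $q\times n$ matrix with independent standard Gaussian entries. Then $\E\min_{v\in\mathcal T}\|\Gamma v\|\ge rq/\sqrt{q+1}-\ell(\mathcal T)\ge r\sqrt{q/2}-\ell(\mathcal T)$.
\item[(F3)] (Nesterov \cite{nesterov}.) For every $T\times T$ matrix $X\succeq0$ there is a diagonal $\Lambda\succeq X$ with $\tr\Lambda\le\frac\pi2\max_{\omega\in\{\pm1\}^T}\omega^\top X\omega$.
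\end{itemize}

\section*{Proof of the lower bounds in Theorem \ref{main}}
The first lemma moves Gaussian width into a ball, however long the body is.

\begin{lem}\label{local}
Let $L\subset\R^n$ be compact, convex and symmetric about the origin. Let $C$ be an $n\times n$ matrix and $P$ an orthogonal projection. Suppose that $\|Ck\|\le r$ and $\|(I-P)k\|\le r$ on $L$, where $r>0$. Then $L_0=L\cap2r\mathbb B$ satisfies
\[
\ell(CL)\le5\ell(CL_0)+8\ell(PL_0).
\]
\end{lem}
\begin{proof}
Let $\mathcal T=\{Pk:k\in L,\ \|Pk\|=r\}$, which is a subset of $PL_0$. If $\mathcal T$ is empty, then scaling shows $\|Pk\|<r$ on $L$, so $L=L_0$ and we are done. Otherwise $\ell(\mathcal T)\ge\sqrt{2/\pi}\,r$ by symmetry. Hence
\[
q:=\lfloor2\ell(\mathcal T)^2/r^2\rfloor+1\le4\ell(\mathcal T)^2/r^2 .
\]
By (F2), some $q\times n$ matrix $\Gamma$ vanishes nowhere on $\mathcal T$. Put $B=\Gamma P$. A point $k\in L\cap\ker B$ must have $\|Pk\|<r$, since otherwise a multiple of $Pk$ would lie in $\mathcal T\cap\ker\Gamma$. Thus $L\cap\ker B\subset L_0$.

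The symmetric convex set $BL$ has dimension at most $q$. By the volume bound, it is covered by at most $5^q$ sets $Bk_a+\frac12BL$ with $k_a\in L$. Every $k\in L$ can therefore be written as
\[
k=k_a+\tfrac12k'+k'',\qquad k'\in L,\quad k''\in\tfrac52L\cap\ker B\subset\tfrac52L_0 .
\]
The bound on the maximum of finitely many Gaussians gives
\[
\ell(CL)\le r\sqrt{2q\log5}+\tfrac12\ell(CL)+\tfrac52\ell(CL_0).
\]
Rearrange, and use $2r\sqrt{2q\log5}\le4\sqrt{2\log5}\,\ell(\mathcal T)\le8\ell(PL_0)$.
\end{proof}

The second lemma constructs the covariance of the prior.

\begin{lem}\label{weights}
Let $p\in\{1,2\}$. There are $r>0$ and a matrix $0\preceq W\preceq I_n$ with $\tr W\le m$ such that
\[
r^2\ge\Psi_p/4,\qquad \sigma\,\ell\big(W^{1/2}(K\cap2r\mathbb B)\big)\ge r^2/53,
\]
and at least one of the following holds:
\begin{itemize}
\item[(a)] $\sigma^2\tr W^2\le4r^2$;
\item[(b)] $p=1$, and some $D$ satisfies $\tr D=r^2$, $H_DW=WH_D$ and $\sigma^2\tr(WH_D)\le r^2$.
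\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: a fixed point.} For $D$, $\mu\in(0,1]$ and $\tau\in[0,\frac14]$, define the commuting matrices
\[
S=\mu^2S_D,\qquad H=S(I+S)^{-1},\qquad W=H^{p-2}(H-\tau I)_+,\qquad C=(W(I-H))^{1/2}.
\]
Here $0\prec H\prec I$ and $(H-\tau I)_+\preceq W\preceq H^{p-1}\preceq I$.

Move $(\mu,\tau)$ along a path: first raise $\tau$ from $0$ to $\frac14$ with $\mu=1$, and then lower $\mu$ towards $0$. Along this path $\tr W$ decreases strictly while it is positive, and it eventually vanishes. Stop at the first point where $\tr W\le m$. Before that point $\tr W>m$, and after it $\tr W<m$. Since $\tr W$ is jointly continuous in $(D,\mu,\tau)$, the stopping point is continuous in $D$. At the stopping point,
\begin{equation}\label{stop}
\tau\tr W=\tau m,\qquad\text{and either }\mu=1\text{ or }\tau=\tfrac14 .
\end{equation}
From now on, all matrices are evaluated there.

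Let $\varepsilon=\Psi_p/(8N)>0$. The map $(d_i)\mapsto(\varepsilon+\sigma\mu\|CA_i\|)$ is continuous and sends $\prod_i[\varepsilon,\varepsilon+\sigma\|A_i\|]$ into itself. Brouwer's theorem gives $D$ with
\begin{equation}\label{fixed}
d_i=\varepsilon+\sigma\mu\|CA_i\|\qquad(1\le i\le N).
\end{equation}
Set $r^2=\tr D$.

\emph{Step 2: the size of $r$.} Since $(I-H)S=H$, equation \eqref{fixed} gives
\[
\sigma^2\tr(WH)=\sigma^2\tr(C^2S)=\sum_i\frac{(d_i-\varepsilon)^2}{d_i}\le r^2 .
\]
We have $WH\succeq\tau W$ and $WH\succeq(H-\tau I)_+^p$. With \eqref{stop}, these imply
\[
Y^2\tau\le r^2,\qquad \sigma^2\tr\big[(H-\tau I)_+^p\big]\le r^2 .
\]
If $\mu=1$, then $H=H_D$ and $\Psi_p\le\psi_p(D,\tau)\le3r^2$. In this case (b) holds for $p=1$, and (a) holds for $p=2$ because $W^2\preceq WH$. If $\mu<1$, then $\tau=\frac14$ and so $\Psi_p\le Y^2\le4r^2$. In this case (a) holds because $\sigma^2\tr W^2\le\sigma^2m=Y^2$. In both cases $r^2\ge\Psi_p/4$, and hence $N\varepsilon\le r^2/2$.

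\emph{Step 3: the width.} Let $L=\mu K\subset K$, and let $P$ project onto the eigenvectors of $H$ with eigenvalue above $\frac12$. By \eqref{ellipsoid}, $k^\top S^{-1}k\le r^2$ on $L$. Both $C^2$ and $I-P$ are at most $S^{-1}$, so Lemma \ref{local} applies. Also $C^2\preceq W$, and $P\preceq4W$ because $\tau\le\frac14$. By (F1),
\[
\ell(CL)\le(5+16)\,\ell\big(W^{1/2}(K\cap2r\mathbb B)\big).
\]
The width of the zonotope $CL$ is explicit. By \eqref{fixed},
\[
\sigma\ell(CL)=\sigma\mu\sum_i\E|\ip\gamma{CA_i}|=\sqrt{2/\pi}\,(r^2-N\varepsilon)\ge r^2/\sqrt{2\pi}.
\]
Since $21\sqrt{2\pi}<53$, the lemma follows.
\end{proof}

The third lemma bounds what the validation labels reveal.

\begin{lem}\label{posterior}
Fix an orthonormal basis of $\R^n$. Let $\beta$ be a random vector, independent of the inputs, with $\kappa\|\beta\|^2\le Y^2/2$. Suppose that, given all $|\beta_j|$, its coordinates have independent uniform signs. Generate labels by $\xi=\ip\beta z+e$, with independent noise $e\sim N(0,Y^2/2)$. Then Assumption \ref{A2} holds for each value of $\beta$, and $\E[\xi z\mid\beta]=\beta$. The posterior mean $\bar\beta$ given the validation set satisfies
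\[
\E\bar\beta_j^2\le4\E\beta_j^4/\sigma^2 .
\]
\end{lem}
\begin{proof}
For fixed $\beta$ and a unit vector $v$, Cauchy--Schwarz gives $\E[\xi^2\ip vz^2]\le\kappa\|\beta\|^2+Y^2/2\le Y^2$. As $\kappa\ge1$, also $\E\xi^2\le Y^2$. The identity for $\E[\xi z\mid\beta]$ follows from $\E zz^\top=I$.

Now reveal $b=|\beta_j|$ and all other coordinates of $\beta$. By Jensen's inequality, this can only increase the second moment of the posterior mean of $\beta_j$. Put
\[
V=\frac2{Y^2}\sum_{l\le m}z_{lj}^2,\qquad U=\frac2{Y^2}\sum_{l\le m}z_{lj}\Big(\xi_l-\sum_{i\ne j}\beta_iz_{li}\Big).
\]
The new posterior mean is $b\tanh(bU)$. Given $\beta$ and the inputs, $U\sim N(\beta_jV,V)$. The conditional second moment of $b\tanh(bU)$ is thus at most $b^2\min\{1,b^2V+b^4V^2\}\le2b^4V$. Finally, $V$ is independent of $b$, and $\E V=2/\sigma^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Taking $\xi=0$ shows that $\MM_p\ge0$, so we may assume $\kappa<\infty$. Put $c_0=212^{-2}$ and $\delta=c_0/(26\sqrt{\bar\kappa})$. Apply Lemma \ref{weights} with $\delta Y$ in place of $Y$, and hence $\delta\sigma$ in place of $\sigma$. This replacement multiplies $\Psi_p$ by at least $\delta^2$, so $r^2\ge\delta^2\Psi_p/4$. Work in an orthonormal basis in which $W=\diag(w_j)$ and, in case (b), also $H_D=\diag(h_j)$.

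\emph{The prior.} Let $\mathcal E=\{\sum_jw_j\gamma_j^2\le12\tr W\}$, so that $\Pr(\mathcal E^c)\le1/12$. Define
\[
\beta=\delta\sigma W^{1/2}\gamma\,1_{\mathcal E}.
\]
The event $\mathcal E$ depends only on the $|\gamma_j|$. Since $\tr W\le\min(m,n)$, we have $\kappa\|\beta\|^2\le12\delta^2\bar\kappa Y^2\le Y^2/2$. Generate the labels as in Lemma \ref{posterior}. Then
\begin{equation}\label{post}
\E\bar\beta_j^2\le12\delta^2(\delta\sigma)^2w_j^2 .
\end{equation}

\emph{The gain of the best filter.} Let $K_0=K\cap2r\mathbb B$ and $X=\max_{k\in K_0}\ip{W^{1/2}\gamma}k$. The Lipschitz constant of $X$ in $\gamma$ is $\max_{K_0}\|W^{1/2}k\|$, which is at most $\sqrt{\pi/2}\,\E X$ by symmetry. The Poincar\'e inequality gives $\E X^2\le3(\E X)^2$. By Cauchy--Schwarz, $\E X1_{\mathcal E^c}\le\frac12\E X$. Therefore
\[
\E\max_{k\in K_0}\ip\beta k\ge\tfrac12\delta\sigma\E X\ge r^2/106 .
\]
Divide the maximizer by $424$ and insert it in the definition of $\Omega$. This gives
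\begin{equation}\label{oracle}
\E\Omega(\beta)\ge\frac{2r^2}{424\cdot106}-\frac{4r^2}{424^2}=c_0r^2 .
\end{equation}

\emph{The gain of any rule.} We may assume that $\hat f$ has finite average risk. Put $\hat k=\E_x[(\hat f-f_{s^\circ})(x)z(x)]$. Under our label model, Bessel's inequality gives
\[
\Risk(\hat f)\ge\E[\xi^2\mid\beta]-2\ip\beta{\hat k}+\|\hat k\|^2 .
\]
Condition on the validation set and on the internal randomness of the rule. By \eqref{risk}, the regret averaged over the prior is at least
\[
\E\Omega(\beta)-\E\big[2\ip{\bar\beta}{\hat k}-\|\hat k\|^2\big].
\]
In case (a), \eqref{post} bounds the subtracted term by $\E\|\bar\beta\|^2\le48\delta^2r^2\le13\delta r^2$.

In case (b) we are bounding $\MM_1$, so $\hat k\in K$ and the subtracted term is at most $\E\Omega(\bar\beta)$. Apply \eqref{offset} with $\delta D$, and note that $H_{\delta D}=S_D(S_D+\delta I)^{-1}\preceq H_D/\delta$. Using \eqref{post} and $w_j\le1$,
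\[
\E\Omega(\bar\beta)\le\delta r^2+\delta^{-1}\sum_jh_j\E\bar\beta_j^2\le\delta r^2+12\delta(\delta\sigma)^2\tr(WH_D)\le13\delta r^2 .
\]

Since $13\delta\le c_0/2$, in both cases \eqref{oracle} gives
\[
\MM_p\ge\frac{c_0r^2}{2}\ge\frac{c_0^3}{8\cdot26^2}\cdot\frac{\Psi_p}{\bar\kappa}.\qedhere
\]
\end{proof}

\section*{Proof of Theorem \ref{semi}}
\begin{proof}
\emph{Step 1: the regret is at most $\E\hat\psi$.} Attach labels, observed or not, to all $T$ inputs. Condition on the $T$ pairs in the order shown to the solver, which fixes $D$ and $Z$. By exchangeability, the position $j$ of the test point is uniform, and the labeled positions form a uniform $m$-subset of the other $M$ positions.

Write $\boldsymbol\xi=(\xi_k)_{k\le T}$, $e=(I-Z)\boldsymbol\xi$ and $a=1-Z_{jj}\in[0,1]$. Averaged over the labeled subset, the prediction error at $j$ is
\[
\xi_j-a\sum_{k\ne j}Z_{jk}\xi_k=(1-a^2)\xi_j+ae_j .
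\]
By Cauchy--Schwarz, its square is at most $(1-a^2)\xi_j^2+e_j^2\le2Z_{jj}\xi_j^2+e_j^2$. The variance from sampling without replacement is at most $(M/m)\sum_{k\ne j}Z_{jk}^2\xi_k^2$.

Let $s^\circ+\rho\nu^*$ minimize the risk over $\mathcal S$. The constraint in \eqref{program} gives $(I-Z)^2\preceq I-Z\preceq(I+\Phi D^{-1}\Phi^\top)^{-1}$. The ridge regression identity then yields
\[
\frac{\|e\|^2}T\le\min_{\nu\in\R^N}\Big\{\Big\|\frac{\boldsymbol\xi}{\sqrt T}-\Phi\nu\Big\|^2+\nu^\top D\nu\Big\}\le\frac1T\sum_k\big(\xi_k-\ip{\nu^*}{\phi(x_k)}\big)^2+\tr D .
\]
Now average over $j$ and take expectations. The matrices $D$ and $Z$ do not depend on the labels, and $\E[\xi_k^2\mid\text{inputs}]\le Y^2$. Hence $\Reg(\hat f)\le\E\hat\psi$, where $\hat\psi$ is evaluated at the solver's output.

\emph{Step 2: a good feasible point.} Fix deterministic $D$ and $\tau$. We construct a feasible $Z$ with
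\begin{equation}\label{feasible}
\E\hat\psi(D,Z)\le\tr D+32Y^2\tau+32\sigma^2\tr\big[(H_D-\tau I)_+^2\big]+57\frac{Y^2}M\tr H_D .
\end{equation}
If $\tau\ge\frac14$, take $Z=I$. Assume from now on that $\tau<\frac14$.

Let $h_j$ be the eigenvalues of $H_D$. The second moment matrix of $D^{-1/2}\phi$ has nonzero eigenvalues $h_j/(1-h_j)$. Split the corresponding eigenvectors into three groups:
\[
h_j>\tfrac12,\qquad 2\tau<h_j\le\tfrac12,\qquad h_j\le2\tau .
\]
This splits $\Phi D^{-1}\Phi^\top$ almost surely into positive semidefinite parts $X_1+X_2+X_3$. Let $n_1$ be the size of the first group. Let $\Sigma_2$ and $\Sigma_3$ be the second moment matrices of the other two components. Then
\begin{equation}\label{groups}
\begin{gathered}
n_1+\tr\Sigma_2+\tr\Sigma_3\le2\tr H_D,\qquad\|\Sigma_3\|\le4\tau,\\
n_1+\tr\Sigma_2^2\le4\sum_{h_j>2\tau}h_j^2\le16\tr\big[(H_D-\tau I)_+^2\big].
\end{gathered}
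\end{equation}

Let $\chi_k$ be the third component of $D^{-1/2}\phi(x_k)$, and put $U=\sup_{\|v\|\le1}T^{-1}\sum_k|\ip v{\chi_k}|$. Then $\max_{\omega\in\{\pm1\}^T}\omega^\top X_3\omega=TU^2$. Symmetrization and contraction give $\E U\le\|\Sigma_3\|^{1/2}+2(\tr\Sigma_3/T)^{1/2}$. Deleting the $k$th term changes $U$ by at most $\|\chi_k\|/T$, so Efron--Stein gives $\operatorname{Var}U\le\tr\Sigma_3/T$. By (F3), there is a diagonal $\Lambda\succeq X_3$ with
\[
\E\tr\Lambda\le\frac\pi2\big(2T\|\Sigma_3\|+9\tr\Sigma_3\big).
\]

Set $Z=h(X_1+X_2+\Lambda)$ and $Z_0=h(X_2+\Lambda)$. The function $h$ is operator monotone, so $Z$ is feasible and $0\preceq Z-Z_0\preceq I$. For positive semidefinite $X,X'$ we have
\[
h(X)-h(X')=(I+X)^{-1}(X-X')(I+X')^{-1}.
\]
Thus $Z-Z_0$ has rank at most $n_1$, and $h$ is $1$-Lipschitz in Frobenius norm. Comparing $X_2+\Lambda$ with its own diagonal gives $\|\off Z_0\|_F\le\|\off X_2\|_F$. Independence of the inputs gives $\E\|\off X_2\|_F^2\le\tr\Sigma_2^2$. By \eqref{groups},
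\begin{align*}
\E\|\off Z\|_F^2&\le2n_1+2\tr\Sigma_2^2\le32\tr\big[(H_D-\tau I)_+^2\big],\\
\E\tr Z&\le n_1+\tr\Sigma_2+\E\tr\Lambda\le4\pi T\tau+9\pi\tr H_D .
\end{align*}
Since $8\pi<32$ and $18\pi<57$, this proves \eqref{feasible}.

\emph{Step 3: optimization.} The solver's value is at most $\hat\psi(D,Z)+\varepsilon$. Take $D=D'+D''$, so that $H_D\preceq H_{D'}$ and $H_D\preceq H_{D''}$. The right side of \eqref{feasible} is then at most
\[
32\psi_2(D',\tau)+57\Big(\tr D''+\frac{Y^2}M\tr H_{D''}\Big).
\]
Take the infimum over $D'$, $D''$ and $\tau$. The bound $\Delta_M\le Y^2n/M$ follows by letting $D''\to0$.
\end{proof}

\section*{Proof of Proposition \ref{needed}}
\begin{proof}
For $\omega\in\{\pm1\}^N$, let $\xi$ be a uniform sign and let $\phi=\xi\omega/N+N^{-2/3}\gamma$, with $\gamma$ independent of $\xi$. Then $G=\omega\omega^\top/N^2+N^{-4/3}I$. Take $D=N^{-7/6}I$ and $\tau=N^{-1/6}$. All but one of the eigenvalues of $H_D$ are at most $\tau$, so $\Psi_1\le1/m+2N^{-1/6}$. The filter with $\nu=\omega$ has risk $N^{-1/3}$.

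Draw $\omega$ uniformly, and consider the law of $T=M+1$ labeled pairs, the last being the test pair. Compare it with the null law under which $\phi=N^{-2/3}\gamma$ is independent of $\xi$. With $\omega'$ an independent copy of $\omega$, the $\chi^2$ divergence is
\[
\E e^{TN^{-2/3}\ip\omega{\omega'}}-1=\cosh(TN^{-2/3})^N-1\le e^{T^2N^{-1/3}/2}-1,
\]
which tends to zero as $N\to\infty$. Clipping a prediction of $\xi$ to $[-1,1]$ cannot increase its loss, and bounds that loss by $4$. Under the null law, every rule has risk at least $1$. Hence the risk averaged over $\omega$ is at least $1-o(1)$, uniformly over rules. Taking $N$ large completes the proof.
\end{proof}

\end{document}
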